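\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Illustrative example}
\newcommand{\R}{\mathbb{R}}

\title{How much is enough? Log-concavity and the Bertrand paradox under positive network effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when positive network effects alone let two firms share a covered market at a profit, if consumers answer a price change by best replies that start from their current choices. No finite partition of consumers into groups gives such a pure price equilibrium. With $k$ groups and equal market shares, the relative gain from deviating is at least $\tan^2\frac{\pi}{2k+2}$ for some firm, and this is sharp. We then place consumers in a social space of any dimension, with Gaussian ties, and let them value the share of their contacts who buy as they do. If the population density is log-concave, any price cut in a shared market takes the whole market. Conversely, every smooth positive density that is not log-concave supports a profitable equilibrium on some convex submarket, for a suitable range of ties and suitable marginal costs. In this sense, the standard condition for existence under product differentiation characterizes the Bertrand paradox. Finally, on a line with exponential ties and strong enough network effects, consumers with identical tastes can reproduce exactly any strict, profitable equilibrium of a horizontally differentiated duopoly with a continuous positive taste density.
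\end{abstract}

\section{Introduction}

Two identical firms that sell the same product and compete in prices make no profit (Bertrand, 1883). The usual way out is to assume that consumers disagree about the products. Soeiro and Pinto (2023) propose another. They keep the products identical, let consumers care only about prices and about each other's choices, and derive a downward-sloping demand from the pattern of influence. They ask how much structure that pattern needs, and show that two groups of consumers can support a subgame-perfect equilibrium in which both firms profit.

We answer their question for consumers who react to a price change by moving to the firm they now prefer. Two groups are then not enough, and neither is any finite number. A continuum of social positions can be enough. In the model of homophily that we study, the obstacle is log-concavity of the population density, the same property that makes price competition well behaved when products are differentiated.

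\subsection{Motivation}

With positive network effects, one pair of prices is usually compatible with several consumer equilibria. A demand function is a selection among them, and subgame perfection does not restrict that selection. A theory of market power based on network effects therefore has to say why consumers would follow the selection it uses.

\begin{example}[From Soeiro and Pinto, 2023]\label{ex:two}
Two groups of equal size influence each other through the matrix
$\left(\begin{smallmatrix}7&4\\1&0\end{smallmatrix}\right)$.
Firms $a$ and $b$ both charge $4$, and each serves half of each group. For a small price gap $\delta=p^a-p^b$, the selection that supports this outcome gives $a$ the fractions
\[
\sigma_1=\tfrac12+\tfrac12\delta,\qquad \sigma_2=\tfrac12-\tfrac34\delta
\]
of the two groups. Total demand slopes down, but members of group 1 must leave $a$ when $a$ cuts its price. Yet all consumers were indifferent before the cut, so all of them strictly prefer $a$ just after it. If they act on that preference, $a$ takes the market.
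\end{example}

We use the selection that consumers themselves produce. After a price change, those who prefer the other firm switch, others follow, and demand is read where the process ends. This is the standard adjustment in games with strategic complementarities (Vives, 1990; Echenique, 2002). It leaves no freedom in choosing what happens after a deviation.

\subsection{Hotelling's solution}

Hotelling (1929) called competition stable when a small price change moves only a few customers, and he obtained this by spreading tastes along a line. Caplin and Nalebuff (1991) extended the approach to many dimensions. When utility is linear in consumer characteristics, they prove that a pure price equilibrium exists under a condition that every log-concave density satisfies.

Network effects are commonly added to a model that already has differentiation. This is so for aggregate effects (Grilo, Shy and Thisse, 2001), for effects that depend on the identity of other customers (Fjeldstad, Moen and Riis, 2010), and for effects on a graph (Li, Sun, Song and Wu, 2026). Such models cannot tell us what network effects do on their own.

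\subsection{Limitations and local network effects}

Without differentiation, Banerji and Dutta (2009) and Soeiro and Pinto (2021, 2023) obtain profitable shared markets with finitely many groups. Theorem \ref{t:groups} below shows that such outcomes always need a selection other than the one consumers reach by adjustment. Ambrus and Argenziano (2009) obtain coexistence when consumers differ in how much they value the network, and Aoyagi (2018) allows prices to differ across buyers. We keep prices uniform, and in our existence results all consumers value the network equally.

The closest ideas come from coordination games without firms. Sugden (1995) shows that a nonuniform social space can let two conventions coexist, and Morris (2000) relates coexistence to cohesive groups. McAlister and Burns (2026) show that, as the range of interaction vanishes, best replies move the boundary between conventions by mean curvature. For reaction--diffusion equations, Casten and Holland (1978) and Matano (1979) rule out stable patterns on convex domains, and Theorem \ref{t:bertrand} is in that spirit. To our knowledge, no earlier work identifies the population densities that exclude stable coexistence at every range of interaction, or shows that the remaining ones can sustain price equilibria.

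\subsection{A different approach}

We consider two firms, a covered market and pure prices. We first bound from below the incentive to deviate with $k$ groups, for all nonnegative influence matrices and all group sizes. The bound is exact at equal market shares (Theorem \ref{t:groups}).

We then give each consumer a position in $\R^d$. A position carries no taste for either product. It only determines whom the consumer knows, and she values the share of her contacts who buy as she does. With Gaussian ties of any range and a log-concave population, demand is Bertrand's step function (Theorem \ref{t:bertrand}). For smooth positive densities this has a converse: if log-concavity fails anywhere, then both firms profit in equilibrium on some convex submarket, for some range of ties and some marginal costs (Theorem \ref{t:converse}).

Last, we show how much network effects can do once log-concavity is dropped. On a line with exponential ties and strong network effects, a suitable population reproduces exactly any given strict, profitable equilibrium of a Hotelling duopoly with a continuous positive taste density. It also reproduces the demand curve away from extreme market shares (Theorem \ref{t:hotelling}).

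Section \ref{s:main} contains the model and the theorems, and Section \ref{s:discussion} interprets them. The longer proofs are in the appendices.

\section{Main results}\label{s:main}

\subsection{Placing consumers in a social space}

Consumers are distributed over a set $X$ of positions according to a probability measure $\mu$. Each buys one unit, from firm $a$ or from firm $b$. A \emph{profile} is a measurable function $\sigma:X\to[0,1]$, the fraction of consumers at each position who buy from $a$. Demand is $D(\sigma)=\int\sigma\,d\mu$ for $a$ and $1-D(\sigma)$ for $b$. Firms have constant marginal costs $c^a,c^b\ge0$ and set prices $p^a,p^b\ge0$. We write $\delta=p^a-p^b$.

The influence on a consumer at $x$ is a nonnegative measure $M_x$ on $X$, measurable in $x$, with total mass at most $\alpha$. Her payoffs are
\[
v_x(a;\sigma)=-p^a+\int\sigma\,dM_x,\qquad v_x(b;\sigma)=-p^b+\int(1-\sigma)\,dM_x .
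\]
She strictly prefers $a$ when the \emph{pull} $h_\sigma(x)=\int(2\sigma-1)\,dM_x$ exceeds $\delta$. We use two specifications.

\emph{Groups.} Here $X=\{1,\dots,k\}$ and $M_i(\{j\})=\alpha_{ij}\ge0$. With two groups of equal size and no costs, this is the model of Soeiro and Pinto (2023).

\emph{Social space.} Here $X\subseteq\R^d$ is convex with nonempty interior, and $\mu$ has a density $\rho$, which is zero outside $X$. The tie between $x$ and $y$ has strength $J(x-y)$, where $J$ is positive, even and bounded. The number of contacts of $x$ and their distribution are
\[
N(x)=\int J(x-y)\rho(y)\,dy,\qquad P_x(dy)=\frac{J(x-y)\rho(y)}{N(x)}\,dy,
\]
and $M_x=\alpha P_x$ with $\alpha>0$. Ties are thus reciprocal, and everybody has the same utility: $\alpha$ times the share of contacts who use the same product, minus its price. Ties are \emph{Gaussian with range $r$} if $J(z)=e^{-|z|^2/2r^2}$, and \emph{exponential} if $J(z)=e^{-|z|}$.

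One round of best replies at the gap $\delta$ turns $\sigma$ into
\[
T_\delta\sigma(x)=
\begin{cases}
1&\text{if }h_\sigma(x)>\delta,\\
\sigma(x)&\text{if }h_\sigma(x)=\delta,\\
0&\text{if }h_\sigma(x)<\delta.
\end{cases}
\]
The \emph{consumer equilibria} at $\delta$ are the fixed points of $T_\delta$. An \emph{outcome} $(\mathbf p^*,\sigma^*)$ is a pair of prices together with a consumer equilibrium at their gap $\delta^*$. It is \emph{profitable} if both firms have positive profit.

\begin{definition}
The \textbf{adaptive selection} from an outcome $(\mathbf p^*,\sigma^*)$ is $\sigma^\delta=\lim_n T_\delta^n\sigma^*$, and the \textbf{adaptive demand} is $\delta\mapsto D(\sigma^\delta)$. The outcome is an \textbf{adaptive equilibrium} if, under this demand, no firm gains from any unilateral change of price.
\end{definition}

\begin{lemma}\label{l:adaptive}
The profile $T_\delta\sigma$ is nondecreasing in $\sigma$ and nonincreasing in $\delta$. The limit $\sigma^\delta$ exists, is a consumer equilibrium at $\delta$, and is nonincreasing in $\delta$. For $\delta<\delta^*$ it is the smallest consumer equilibrium above $\sigma^*$, and for $\delta>\delta^*$ it is the largest one below $\sigma^*$.
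\end{lemma}

\begin{proof}
If $\sigma\le\sigma'$ and $\delta\ge\delta'$, then $h_\sigma-\delta\le h_{\sigma'}-\delta'$. At each $x$, the right side is positive, or the left side is negative, or both vanish. In each case $T_\delta\sigma(x)\le T_{\delta'}\sigma'(x)$.

For $\delta<\delta^*$ we get $T_\delta\sigma^*\ge\sigma^*$. The iterates therefore increase, and they stay below every fixed point that lies above $\sigma^*$. Their pulls converge to the pull of the limit. Where that pull exceeds $\delta$ the iterates are eventually $1$, and where it is below $\delta$ they are eventually $0$. So the limit is a fixed point. The case $\delta>\delta^*$ is symmetric, and monotonicity in $\delta$ passes to the limit.
\end{proof}

An adaptive equilibrium is therefore a subgame-perfect equilibrium of the usual two-stage game.

\subsection{Results}

We begin with groups. Given a profitable outcome, divide the profit that a firm earns after a deviation, under adaptive demand, by its profit at the outcome. Let $\Gamma$ be the supremum of this ratio over both firms and all prices. The outcome is an adaptive equilibrium exactly when $\Gamma=1$.

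\begin{theorem}\label{t:groups}
With $k$ groups of any sizes and any $\alpha_{ij}\ge0$, every profitable outcome with market shares $q$ and $1-q$ satisfies
\[
\Gamma\ \ge\ \frac{2}{1+\sqrt{1-4q(1-q)\sin^2\frac{\pi}{k+1}}}\ >\ 1 .
\]
In particular, there is no profitable adaptive equilibrium. For $q=\frac12$ the bound equals $1+\tan^2\frac{\pi}{2k+2}$, and for every $k$ it is attained by an outcome of some game with $k$ groups.
\end{theorem}

The proof is in Appendix \ref{app:groups}. In an evenly shared market, the smallest possible gain from deviating is $100\%$ with one group, one third with two groups, and about $7\%$ with five. Fifteen groups are needed to bring it below $1\%$. The gain vanishes as $k$ grows, which leads us to a continuum.

The next lemma says that, in a log-concave population, the contacts of two consumers are no further apart than the consumers themselves. This is an almost sure version of nonnegative curvature in the sense of Ollivier (2009).

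\begin{lemma}\label{l:matching}
Let $\rho$ be log-concave. Suppose that ties are Gaussian, or that $X$ is a bounded interval and $J$ is log-concave. Then:
\begin{enumerate}
\item[(a)] for all $x,x'\in X$ there are random variables $Y\sim P_x$ and $Y'\sim P_{x'}$ with $|Y-Y'|\le|x-x'|$ almost surely;
\item[(b)] there is $K>0$ such that every pull $h_\sigma$ is $K$-Lipschitz. For Gaussian ties one can take $K=\alpha/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Gaussian ties we use Proposition 1.1 of Khudiakova, Maas and Pedrotti (2024). Let $e^{-U}$ and $e^{-U-V}$ be probability densities on $\R^d$, where $U$ may take the value $+\infty$, $U(y)-\frac\kappa2|y|^2$ is convex for some $\kappa>0$, and $V$ is $C$-Lipschitz. The proposition states that their $L^\infty$-Wasserstein distance is at most $C/\kappa$. As the set of couplings is weakly compact, some coupling then has $|Y-Y'|\le C/\kappa$ almost surely.

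The density of $P_x$ has this form with $\kappa=r^{-2}$, and $\log(dP_{x'}/dP_x)$ is affine with gradient $(x'-x)/r^2$. This gives (a). For a unit vector $e$, differentiation under the integral gives
\begin{equation}\label{e:cov}
\partial_e\int F\,dP_x=r^{-2}\operatorname{Cov}_{P_x}\big(F(Y),\,e\cdot Y\big).
\end{equation}
Taking $F(y)=e\cdot y$ and using (a), we find $\operatorname{Var}(e\cdot Y)\le r^2$. Taking $F=\alpha(2\sigma-1)$ and using the Cauchy--Schwarz inequality, we find $|\partial_e h_\sigma|\le\alpha/r$.

On an interval the argument is classical (see Efron, 1965). Let $x<x'$. Since $J$ is log-concave, $J(x'-y)/J(x-y)$ is nondecreasing in $y$, so $Y'$ dominates $Y$ in the likelihood ratio order. The density of $Y-x$ is proportional to $J(z)\rho(x+z)$. Since $\rho$ is log-concave, $Y-x$ dominates $Y'-x'$ in the same order. Matching equal quantiles gives $0\le Y'-Y\le x'-x$. Part (b) holds because $\log J$ is Lipschitz on bounded sets.
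\end{proof}

The main step compares the adjustments at two price gaps. A lower gap helps firm $a$ at every position. We show that this comparison extends to pairs of different positions, over a distance that grows with each round.

\begin{lemma}\label{l:spreading}
Suppose a social space satisfies (a) and (b). Let $\sigma$ be any profile, let $\delta'<\delta$, and put $\eta=(\delta-\delta')/(2K)$, $\sigma_n=T^n_\delta\sigma$ and $\sigma'_n=T^n_{\delta'}\sigma$. If $n\ge1$ and $|y-y'|\le n\eta$, then $\sigma'_n(y')=1$ or $\sigma_n(y)=0$.
\end{lemma}

\begin{proof}
We prove by induction that
\begin{equation}\label{e:order}
\sigma'_n(y')\ge\sigma_n(y)\quad\text{whenever }|y-y'|\le n\eta .
\end{equation}
This is trivial for $n=0$. Assume it for $n$. If $|x-x'|\le n\eta$, the coupling in (a) has $\sigma_n'(Y')\ge\sigma_n(Y)$ almost surely, so $h_{\sigma'_n}(x')\ge h_{\sigma_n}(x)$.

Now let $|y-y'|\le(n+1)\eta$. As $X$ is convex, there is $z\in X$ with $|y-z|\le n\eta$ and $|z-y'|\le\eta$. By (b),
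\[
h_{\sigma'_n}(y')\ge h_{\sigma'_n}(z)-K\eta\ge h_{\sigma_n}(y)-\tfrac12(\delta-\delta'),
\]
and therefore
\begin{equation}\label{e:strict}
h_{\sigma'_n}(y')-\delta'>h_{\sigma_n}(y)-\delta .
\end{equation}
Either the left side is positive or the right side is negative. Hence $\sigma'_{n+1}(y')=1$ or $\sigma_{n+1}(y)=0$. This is the assertion of the lemma for $n+1$, and it implies \eqref{e:order} for $n+1$.
\end{proof}

\begin{theorem}\label{t:bertrand}
Let $\rho$ be log-concave. Suppose that ties are Gaussian, of any range and in any dimension, or that $X$ is a bounded interval and $J$ is log-concave.
\begin{enumerate}
\item[(i)] From every outcome in which both firms sell, adaptive demand is $1$ for $\delta<\delta^*$ and $0$ for $\delta>\delta^*$. There is no profitable adaptive equilibrium, whatever the costs and the value of $\alpha$.
\item[(ii)] If $X$ is bounded, then for every profile $\sigma$ there is a gap $\delta_0$ such that $T_\delta^n\sigma\equiv1$ for $\delta<\delta_0$ and $T_\delta^n\sigma\equiv0$ for $\delta>\delta_0$, as soon as $n>2K\operatorname{diam}(X)/|\delta-\delta_0|$.
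\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $y$ with $\sigma^*(y)>0$, and apply Lemma \ref{l:spreading} to $\sigma^*$ and the gaps $\delta<\delta^*$. At $\delta^*$ the profile does not move. So $T^n_\delta\sigma^*=1$ within distance $n\eta$ of $y$, and $\sigma^\delta\equiv1$. Symmetrically, $\sigma^\delta\equiv0$ for $\delta>\delta^*$. A firm with a positive markup and a share below $1$ then gains from a small price cut.

(ii) A monopoly reached in a round $n\ge1$ is permanent. For instance, $T^n_\delta\sigma\equiv1$ forces $\delta\le\alpha$, and then the constant $1$ is a fixed point. Let $\delta_0\in[-\alpha,\alpha]$ be the supremum of the gaps at which $a$ reaches a monopoly in such a round. Then $a$ never does so above $\delta_0$. By Lemma \ref{l:adaptive} it does so at every gap below $\delta_0$, where consequently $b$ never does.

Let $\delta>\delta_0$ and let $n$ be as in the statement. Choose $\delta'\in(\delta_0,\delta)$ with $n\eta\ge\operatorname{diam}(X)$. Some $y'$ has $T^n_{\delta'}\sigma(y')<1$, so Lemma \ref{l:spreading} gives $T^n_\delta\sigma\equiv0$. The case $\delta<\delta_0$ is symmetric.
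\end{proof}

Part (ii) allows any installed base, in equilibrium or not. The entire history of the market reduces to one number, and the firms face Bertrand's demand with a handicap $\delta_0$.

\begin{remark}
Part (i) does not depend on the adjustment process. By Lemma \ref{l:adaptive}, it holds for every selection in which a firm that cuts its price loses none of its customers, and a firm that raises its price gains no new ones.
\end{remark}

For existence, we need families of equilibria that consumers do follow. A \emph{stable branch} is a family of profiles $\beta_\delta$, for $\delta$ in an interval $[\delta_-,\delta_+]$ of positive length, with the following properties. Each $\beta_\delta$ is a consumer equilibrium at $\delta$. The profiles are pointwise nonincreasing in $\delta$, their pulls are continuous in $\delta$ in the supremum norm, and $D(\beta_\delta)$ is continuous and strictly decreasing. The name is justified by the next lemma, a simple form of the sliding method of Berestycki and Nirenberg (1991).

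\begin{lemma}\label{l:sliding}
Let $\zeta_t$ be profiles indexed by a compact interval, with pulls that are continuous in $t$ in the supremum norm. Let $t_0,t_1$ be points of the interval.
\begin{enumerate}
\item[(i)] Suppose that, for some $\bar\delta<\delta$, we have $h_{\zeta_t}(x)\le\bar\delta$ whenever $\zeta_t(x)<1$. If $\sigma\le\zeta_{t_0}$, then $T_\delta^n\sigma\le\zeta_{t_1}$ for all large $n$.
\item[(ii)] Suppose that, for some $\bar\delta>\delta$, we have $h_{\zeta_t}(x)\ge\bar\delta$ whenever $\zeta_t(x)>0$. If $\sigma\ge\zeta_{t_0}$, then $T_\delta^n\sigma\ge\zeta_{t_1}$ for all large $n$.
\end{enumerate}
Consequently, on a stable branch, $T^n_\delta\sigma\to\beta_\delta$ in $L^1(\mu)$ whenever $\delta\in[\delta_-,\delta_+]$ and $\beta_{\delta_+}\le\sigma\le\beta_{\delta_-}$.
\end{lemma}

\begin{proof}
For (i), choose $\eta>0$ such that the pulls of $\zeta_t$ and $\zeta_{t'}$ differ by less than $\delta-\bar\delta$ when $|t-t'|\le\eta$. For such $t,t'$, we have $h_{\zeta_t}<\delta$ wherever $\zeta_{t'}<1$, so $T_\delta\zeta_t\le\zeta_{t'}$. Move from $t_0$ to $t_1$ in finitely many such steps, then stay at $t_1$, and use the monotonicity of $T_\delta$. Part (ii) is symmetric.

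On a stable branch, take $\delta'<\delta<\delta''$. Apply (i) to the part of the branch over $[\delta_-,\delta']$ and (ii) to the part over $[\delta'',\delta_+]$. For large $n$, both $T^n_\delta\sigma$ and $\beta_\delta$ lie between $\beta_{\delta''}$ and $\beta_{\delta'}$. Their distance is then at most $D(\beta_{\delta'})-D(\beta_{\delta''})$, which is arbitrarily small. If $\delta$ is an endpoint, the missing bound follows from the monotonicity of $T_\delta$.
\end{proof}

From any point of a stable branch, adaptive demand thus equals $D(\beta_\delta)$ on the whole interval. We can now state the converse of Theorem \ref{t:bertrand}. Given a positive function $f$ on an open convex set $\Omega\subseteq\R^d$, a \emph{convex submarket} is a compact convex set $X\subset\Omega$ with nonempty interior, with density $\rho$ proportional to $f$ on $X$.

\begin{theorem}\label{t:converse}
Let $f$ be positive and infinitely differentiable on $\Omega$, and let $\alpha>0$. The following are equivalent:
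\begin{enumerate}
\item[(i)] $f$ is not log-concave;
\item[(ii)] some convex submarket, with Gaussian ties of some range and with some marginal costs, has a profitable adaptive equilibrium.
\end{enumerate}
The equilibrium in (ii) can be taken in the interior of a stable branch. If the restriction of $f$ to some line has a local minimum with positive second derivative, both costs can be taken to be zero.
\end{theorem}

Theorem \ref{t:bertrand} shows that (ii) implies (i). The other direction is proved in Appendix \ref{app:converse}. We choose a short segment along which $\log f$ is convex, and show that short-range ties make demand on it almost linear. We then thicken the segment to a cylinder and check all price deviations, including those that tip the market.

The last theorem asks which demand curves can arise. By a \emph{Hotelling duopoly} we mean a covered market without network effects, in which the extra amount that a consumer would pay for $a$ has a density that is continuous and positive on an open interval containing $0$, and zero outside it. The interval may be unbounded, so the linear, logit and probit models are included. Demand for $a$ is the probability $H(\delta)$ that this amount exceeds $\delta$. A price equilibrium is \emph{strict} if each price is the only best reply to the other.

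\begin{theorem}\label{t:hotelling}
Take a Hotelling duopoly and gaps $\delta_-<0<\delta_+$ at which both firms sell. For every sufficiently large $\alpha$ there is a positive, piecewise continuous density on a compact interval such that, with exponential ties, there is a stable branch over $[\delta_-,\delta_+]$. From every point of this branch, adaptive demand is
\[
D(\sigma^\delta)=
\begin{cases}
1&\text{if }\delta<\delta_-,\\
H(\delta)&\text{if }\delta_-\le\delta\le\delta_+,\\
0&\text{if }\delta>\delta_+.
\end{cases}
\]
Given a strict, profitable equilibrium of the Hotelling duopoly, its prices and market shares are those of an adaptive equilibrium of this market with the same costs, provided $H(\delta_-)$ is close enough to $1$ and $H(\delta_+)$ is close enough to $0$.
\end{theorem}

The construction, in Appendix \ref{app:hotelling}, is explicit. It consists of two uniformly populated towns joined by a road whose density is computed from $H$. It uses a \emph{lower} bound on the strength of network effects, whereas models built on differentiation use an upper bound.

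\section{Discussion}\label{s:discussion}

Why does log-concavity matter? Consider a line on which $a$ serves the consumers to the right of a frontier $t$. With Gaussian ties of short range, Appendix \ref{app:converse} shows that the price gap which holds the frontier in place is approximately
\[
\alpha r\sqrt{2/\pi}\;\frac{\rho'(t)}{\rho(t)} .
\]
The slope of $\log\rho$ thus plays the role of Hotelling's difference in transport costs. When $a$ cuts its price, the frontier moves left. If $\log\rho$ is concave, each new marginal consumer is at least as willing to pay for $a$ as the previous one, and nothing stops the advance. If $\log\rho$ is strictly convex, each is less willing, and the frontier can come to rest.

Weak connections between distant consumers are therefore not sufficient for market power. A long, evenly populated street tips however short its ties are. With exponential ties, there is an exact test for a given market, with no limit taken and no passage to submarkets. It involves only the number of contacts.

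\begin{proposition}\label{p:line}
Let $X$ be a compact interval, let $\rho$ be positive and continuous on $X$, and let ties be exponential. If $N$ is log-concave, both conclusions of Theorem \ref{t:bertrand} hold. Otherwise there is a stable branch.
\end{proposition}

The proof is in Appendix \ref{app:line}.

Soeiro and Pinto (2023) suggest taking network effects as the primitive and adding other forces afterwards. Let us add to each consumer's payoff from $a$ a private taste, with a continuous distribution function that does not depend on her position. A round of best replies becomes $T_\delta\sigma=\Lambda(h_\sigma-\delta)$, where $\Lambda:\R\to[0,1]$ is continuous and nondecreasing. The iterates from an outcome still converge monotonically to a consumer equilibrium, so adaptive equilibria are defined as before. In a log-concave population, the interaction structure then has no effect on the profitable ones.

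\begin{proposition}\label{p:tastes}
Under the assumptions of Theorem \ref{t:bertrand}, with tastes added in this way, every profitable adaptive equilibrium has a constant profile. These equilibria are exactly the profitable adaptive equilibria of the model with the same tastes in which the network benefit is $\alpha$ times the aggregate market share.
\end{proposition}

\begin{proof}
Inequality \eqref{e:strict} still implies \eqref{e:order} for $n+1$, so \eqref{e:order} holds for all $n$. Applied to $\sigma^*$ and to gaps $\delta<\delta^*$, it gives $\sigma^\delta\ge\sup\sigma^*$ everywhere. Firm $a$ therefore gains from a small cut unless $D(\sigma^*)=\sup\sigma^*$. In that case $\sigma^*$ is constant $\mu$-almost everywhere. Its pull is then constant, and so is $\sigma^*=\Lambda(h_{\sigma^*}-\delta^*)$. On constant profiles, the adjustments in the two models coincide.
\end{proof}

\subsection{Illustrative example 2 (Numeric)}

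Take the textbook demand $H(\delta)=(1-\delta)/2$ for $|\delta|\le1$, with no costs. Each firm charges $1$ and earns $\frac12$. We apply the construction of Appendix \ref{app:hotelling} with $\alpha=2$, $\delta_\pm=\pm0.56$ and $I_0=0.06$. Then $I=1.02-\sqrt{1-\delta^2/4}$ is positive, and the other two conditions in \eqref{e:feasible} both read $0.08<0.22$.

Each town holds $22\%$ of the population, with length about $2.53$ and density about $0.087$. The road has length about $19.7$. Its density falls from about $0.054$ at the ends to $1/51$ in the middle.

Nobody in this market prefers either product. Even so, adaptive demand from the midpoint is exactly $(1-\delta)/2$ for $|\delta|\le0.56$, and both firms charge $1$ in equilibrium. A firm can take the whole market, but only at a price below $0.44$, which earns less than $\frac12$. The markup is half of what a consumer would pay to have all her contacts on her product.

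\section{Concluding remark}

Positive network effects alone can produce competition that is stable in Hotelling's sense. By Theorem \ref{t:hotelling}, prices and market shares over a wide range of price gaps cannot distinguish this source of market power from horizontal differentiation. The distinction matters for policy. Making the two products fully compatible removes the pull and restores Bertrand competition in one market, and changes nothing in the other.

Our results leave three questions open. We have treated two firms, and with three or more the adjustment is no longer monotone. In two or more dimensions, Theorem \ref{t:bertrand} is proved only for Gaussian ties. Finally, Theorem \ref{t:converse} finds an equilibrium on a submarket, and does not decide whether a given population that is not log-concave has one as a whole.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
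\item Ambrus, A. and Argenziano, R. (2009). Asymmetric networks in two-sided markets. \emph{American Economic Journal: Microeconomics} 1(1), 17--52.
\item Aoyagi, M. (2018). Bertrand competition under network externalities. \emph{Journal of Economic Theory} 178, 517--550.
\item Banerji, A. and Dutta, B. (2009). Local network externalities and market segmentation. \emph{International Journal of Industrial Organization} 27, 605--614.
\item Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. \emph{Boletim da Sociedade Brasileira de Matem\'atica} 22, 1--37.
\item Bertrand, J. (1883). Th\'eorie math\'ematique de la richesse sociale. \emph{Journal des Savants}, 499--508.
\item Caplin, A. and Nalebuff, B. (1991). Aggregation and imperfect competition: on the existence of equilibrium. \emph{Econometrica} 59, 25--59.
\item Casten, R. and Holland, C. (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. \emph{Journal of Differential Equations} 27, 266--273.
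\item Echenique, F. (2002). Comparative statics by adaptive dynamics and the correspondence principle. \emph{Econometrica} 70, 833--844.
\item Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Annals of Mathematical Statistics} 36, 272--279.
\item Fjeldstad, \O., Moen, E. R. and Riis, C. (2010). Competition with local network externalities. CEPR Discussion Paper 7778.
\item Grilo, I., Shy, O. and Thisse, J.-F. (2001). Price competition when consumer behavior is characterized by conformity or vanity. \emph{Journal of Public Economics} 80, 385--408.
\item Hotelling, H. (1929). Stability in competition. \emph{Economic Journal} 39, 41--57.
\item Khudiakova, K. A., Maas, J. and Pedrotti, F. (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.
\item Li, W., Sun, J., Song, X. and Wu, B. (2026). From centrality discounts to centrality premia: interoperability and platform competition in social networks. arXiv:2607.09269.
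\item Matano, H. (1979). Asymptotic behavior and stability of solutions of semilinear diffusion equations. \emph{Publications of the Research Institute for Mathematical Sciences} 15, 401--454.
\item McAlister, J. S. and Burns, N. (2026). Myopic best response replicates the mean curvature flow. arXiv:2609.37803.
\item Morris, S. (2000). Contagion. \emph{Review of Economic Studies} 67, 57--78.
\item Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. \emph{Journal of Functional Analysis} 256, 810--864.
\item Soeiro, R. and Pinto, A. A. (2021). Group network effects in price competition. arXiv:2110.05891.
\item Soeiro, R. and Pinto, A. A. (2023). Two is enough: a flip on Bertrand through positive network effects. arXiv:2312.02865.
\item Sugden, R. (1995). The coexistence of conventions. \emph{Journal of Economic Behavior and Organization} 28, 241--256.
\item Vives, X. (1990). Nash equilibrium with strategic complementarities. \emph{Journal of Mathematical Economics} 19, 305--321.
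\end{list}

\appendix

\section{Proof of Theorem \ref{t:groups}}\label{app:groups}

\paragraph{Demand is a staircase.}
A group that splits at the outcome is indifferent at $\delta^*$. At any other gap it joins one firm in the first round. So $\sigma^\delta(i)\in\{0,1\}$ for every $i$ and every $\delta\ne\delta^*$. This value is nonincreasing in $\delta$, equals $1$ for $\delta<-\alpha$ and equals $0$ for $\delta>\alpha$. Adaptive demand therefore has $n\le k$ jumps, between levels
\[
1=q_0>q_1>\dots>q_n=0 .
\]

\paragraph{The lower bound.}
Let $S$ be the sum of the two markups at the outcome, and let $\omega S$ be the markup of $a$. Index gaps by $z=(\delta+p^{b*}-c^a)/S$. If $a$ deviates to produce that gap, its markup is $Sz$. If $b$ does, its markup is $S(1-z)$. Put $A=\Gamma\omega q$ and $B=\Gamma(1-\omega)(1-q)$. By the definition of $\Gamma$, demand satisfies
\[
zD\le A,\qquad (1-z)(1-D)\le B
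\]
for all $z$. Each inequality is trivial when the corresponding markup is negative.

Approaching the $i$th jump $z_i$ from both sides gives $z_i\le A/q_{i-1}$ and $1-z_i\le B/(1-q_i)$. Adding these,
\begin{equation}\label{e:jump}
1\le A+B+A\,\frac{1-q_{i-1}}{q_{i-1}}+B\,\frac{q_i}{1-q_i},\qquad i=1,\dots,n .
\end{equation}
Define $v_0=0$, $v_1=1$ and $v_{i+1}=\sqrt{B/A}\;v_i\,q_i/(1-q_i)$ for $1\le i\le n$. Then $v_1,\dots,v_n>0$ and $v_{n+1}=0$, and \eqref{e:jump} becomes
\[
v_i\le(A+B)v_i+\sqrt{AB}\,(v_{i-1}+v_{i+1}).
\]
Multiply by $\sin\frac{i\pi}{n+1}$, sum over $i$, and divide by $\sum_i v_i\sin\frac{i\pi}{n+1}>0$. With $\theta=\frac{\pi}{k+1}$, we obtain
\[
1\le A+B+2\sqrt{AB}\cos\frac{\pi}{n+1}\le A+B+2\sqrt{AB}\cos\theta .
\]
The right side is $\Gamma$ times the quadratic form of the matrix
\[
\begin{pmatrix}q&\sqrt{q(1-q)}\cos\theta\\ \sqrt{q(1-q)}\cos\theta&1-q\end{pmatrix}
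\]
at the unit vector $(\sqrt\omega,\sqrt{1-\omega})$. The largest eigenvalue is $\frac12\big(1+\sqrt{1-4q(1-q)\sin^2\theta}\big)$, and the bound follows. At $q=\frac12$ the bound is $2/(1+\cos\theta)=1+\tan^2(\theta/2)$.

\paragraph{The bound is attained.}
Take zero costs and $p^{a*}=p^{b*}=\frac12$, so that $z=\delta+\frac12$. For $k=1$, an even split gives $\Gamma=2$.

For $k\ge2$, put $v_i=\sin i\theta$, $A=1/(2+2\cos\theta)$ and
\[
q_i=\frac{v_{i+1}}{v_i+v_{i+1}}\quad(0\le i\le k),\qquad z_i=\frac{A}{q_{i-1}},\quad \delta_i=z_i-\tfrac12\quad(1\le i\le k).
\]
Since $v_{i+1}/v_i=\cos\theta+\sin\theta\cot i\theta$, the $q_i$ decrease strictly from $1$ to $0$, and the $\delta_i$ increase strictly. The identity $v_{i-1}+v_{i+1}=2v_i\cos\theta$ gives $(1-z_i)(1-q_i)=A$. Also $q_{k-i}=1-q_i$, and hence $\delta_{k+1-i}=-\delta_i$.

Give group $i$ the mass $q_{i-1}-q_i$. Set $\alpha_{ik}=(\delta_k+\delta_i)/2$ and $\alpha_{i1}=(\delta_k-\delta_i)/2$, and set all other weights to zero. Let group $i$ buy from $a$ if $\delta_i>0$, buy from $b$ if $\delta_i<0$, and split evenly if $\delta_i=0$. The pull on group $i$ is then $\delta_i$, so this is an outcome with $q=\frac12$ and profits $\frac14$.

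For $|\delta|<\delta_k$, groups $1$ and $k$ never move, so no pull changes. For $|\delta|>\delta_k$, everybody goes to the cheaper firm. Adaptive demand is thus the staircase with levels $q_i$ and jumps $z_i$. The supremum of each firm's deviation profit is $A$, and $\Gamma=4A=2/(1+\cos\theta)$. \qed

\section{Threshold characterization on a line}\label{app:line}

\paragraph{Threshold profiles.}
Let $X$ be a compact interval, let $\rho$ be positive and piecewise continuous on $X$, and let $J$ be log-concave. Let $\chi_t$ be the profile in which $a$ serves exactly the positions $x>t$. Write $L(t)$ and $R(t)$ for the contacts of $t$ on its left and on its right, so that $N=L+R$, and put
\[
g(t)=\frac{R(t)-L(t)}{R(t)+L(t)} .
\]
The pull of $\chi_t$ is continuous in $t$ in the supremum norm, and it equals $\alpha g(t)$ at $x=t$. It is nondecreasing in $x$, because $P_x$ increases with $x$ in the likelihood ratio order. Hence
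\begin{equation}\label{e:threshold}
h_{\chi_t}\le\alpha g(t)\ \text{ where }\chi_t=0,\qquad h_{\chi_t}\ge\alpha g(t)\ \text{ where }\chi_t=1 .
\end{equation}
So $\chi_t$ is a consumer equilibrium at the gap $\alpha g(t)$. On any compact interval where $g$ is strictly increasing, these profiles form a stable branch.

\paragraph{Exponential ties.}
Here $L(t)=\int_{y<t}e^{y-t}\rho(y)\,dy$ and $R(t)=\int_{y>t}e^{t-y}\rho(y)\,dy$. Wherever $\rho$ is continuous,
\begin{equation}\label{e:ode}
L'=\rho-L,\qquad R'=R-\rho .
\end{equation}
It follows that $g=N'/N$ and $g'=1-g^2-2\rho/N$.

\paragraph{Proof of Proposition \ref{p:line}.}
If $N$ is not log-concave, then $g'>0$ on some interval, which gives a stable branch.

Suppose $N$ is log-concave. Then $g'\le0$, that is,
\[
\rho\ge\tfrac12N(1-g^2)=(1+g)L=(1-g)R .
\]
The distribution function of $P_x$ at $y$ is $e^{y-x}L(y)/N(x)$ for $y\le x$, and $1-e^{x-y}R(y)/N(x)$ for $y\ge x$. It is continuously differentiable in $(x,y)$. By implicit differentiation, each quantile $y(x)$ of $P_x$ satisfies
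\[
y'(x)=\frac{(1+g(x))L(y)}{\rho(y)}\ \text{ if }y\le x,\qquad
y'(x)=\frac{(1-g(x))R(y)}{\rho(y)}\ \text{ if }y\ge x .
\]
As $g$ is nonincreasing, replacing $g(x)$ by $g(y)$ can only increase either expression. So $0\le y'(x)\le1$, and matching equal quantiles gives property (a) of Lemma \ref{l:matching}. Property (b) holds because $\log J$ is Lipschitz. The proof of Theorem \ref{t:bertrand} uses only these two properties. \qed

\section{Proof of Theorem \ref{t:converse}}\label{app:converse}

\subsection{Proof}

Suppose $f$ is not log-concave. We will build a market whose demand, in suitable units, satisfies the hypothesis of the following claim.

\begin{claim}\label{c:prices}
There is $\varepsilon>0$ with the following property. Let $\widehat D$ be within $\varepsilon$ of $(1-s)/2$ in $C^2[-\frac34,\frac34]$, and regard $\widehat D(s)$ as the demand for $a$ when the markups differ by $s$. Then there are markups $m^a,m^b>0$ with $|m^a-m^b|<\frac34$ that form a Nash equilibrium for every nonincreasing extension of $\widehat D$ to $\R$ that equals $1$ for $s\le-2$ and $0$ for $s\ge2$.
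\end{claim}

\paragraph{The segment.}
Choose orthonormal coordinates $(u,z)\in\R\times\R^{d-1}$, with origin in $\Omega$, such that $f_0(u)=f(u,0)$ and $\varphi=f_0'/f_0$ satisfy $\kappa:=\varphi'(0)>0$. Under the last hypothesis of the theorem we can also arrange that $\varphi(0)=0$.

Consider the segment $[-\ell,\ell]$ with density proportional to $f_0$, and let $Q(t)$ be the share of its population to the right of $t$. As $\ell\to0$,
\begin{equation}\label{e:short}
\frac{\varphi(\ell\xi)-\varphi(0)}{\kappa\ell}\to\xi,\qquad Q(\ell\xi)\to\frac{1-\xi}{2}\qquad\text{in }C^2[-1,1].
\end{equation}
Put $\ell'=7\ell/8$, and fix $\ell$ so small that the following hold. On $[-\ell,\ell]$ we have $\varphi'>0$ and $|\varphi-\varphi(0)|<2\kappa\ell$. For $|s|\le\frac34$, the equation $\varphi(t)=\varphi(0)+\kappa\ell s$ has a solution $t_0(s)\in(-\ell',\ell')$. The function $Q(t_0(s))$ is within $\varepsilon/3$ of $(1-s)/2$ in $C^2[-\frac34,\frac34]$.

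\paragraph{The range of ties.}
Give the segment Gaussian ties of range $r$. Up to a common constant factor,
\[
R(t)=\int_0^{(\ell-t)/r}e^{-y^2/2}f_0(t+ry)\,dy,\qquad
L(t)=\int_0^{(\ell+t)/r}e^{-y^2/2}f_0(t-ry)\,dy .
\]
Extend $f_0$ from the segment to a nonnegative smooth function with compact support. Let $\widetilde R\ge R$ and $\widetilde L\ge L$ be the same integrals taken to infinity. Apply Taylor's formula to $f_0$ and to its first two derivatives. As $r\to0$, it gives
\[
(\widetilde R-\widetilde L)/r\to2f_0',\qquad \widetilde R+\widetilde L\to\sqrt{2\pi}\,f_0\qquad\text{in }C^2[-\ell,\ell].
\]
By the Gaussian tail bound, $\widetilde R-R$ is $o(r)$ in $C^2[-\ell,\ell']$, and $\widetilde L-L$ is $o(r)$ in $C^2[-\ell',\ell]$. Put $\gamma=r\sqrt{2/\pi}$. Since $g$ increases with $R$ and decreases with $L$,
\[
\frac g\gamma\to\varphi\ \text{ in }C^2[-\ell',\ell'],\qquad
\max_{[-\ell',\ell]}\frac g\gamma\le\varphi(\ell)+o(1),\qquad
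\min_{[-\ell,\ell']}\frac g\gamma\ge\varphi(-\ell)-o(1).
\]

Index gaps by $\delta(s)=\alpha\gamma(\varphi(0)+\kappa\ell s)$, and fix $r$ so small that the following hold. On $[-\ell',\ell']$ we have $g'>0$. For $|s|\le\frac34$, the equation $\alpha g(t)=\delta(s)$ has a solution $t(s)\in(-\ell',\ell')$. The function $Q(t(s))$ is within $2\varepsilon/3$ of $(1-s)/2$ in $C^2$. Finally,
\begin{equation}\label{e:outside}
\max_{[-\ell',\ell]}\alpha g<\delta(2),\qquad \min_{[-\ell,\ell']}\alpha g>\delta(-2).
\end{equation}
By Appendix \ref{app:line}, the profiles $\chi_{t(s)}$ form a stable branch. If $d=1$, the segment is our submarket and the next step is not needed.

\paragraph{The cylinder.}
Let $\mathbb B$ be the closed unit ball of $\R^{d-1}$, and let $X=[-\ell,\ell]\times\tau\mathbb B$ for small $\tau>0$. Given a continuous function $\theta:\mathbb B\to[-\ell,\ell]$, let $a$ serve the points $(u,\tau z)$ with $u>\theta(z)$. The pull at $(u,\tau z)$ is
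\[
h(u,z;\theta,\tau)=\alpha\,
\frac{\int_{\mathbb B}\int_{-\ell}^{\ell}\operatorname{sign}(u'-\theta(z'))\,W\,du'\,dz'}{\int_{\mathbb B}\int_{-\ell}^{\ell}W\,du'\,dz'},
\qquad
W=e^{-\frac{(u-u')^2+\tau^2|z-z'|^2}{2r^2}}f(u',\tau z').
\]
This formula makes sense for all $\tau$ near $0$. At $\tau=0$ and $\theta\equiv t$ it gives the pull $h_{\chi_t}(u)$ on the segment. By \eqref{e:cov}, the derivative $h'_{\chi_t}(u)$ is positive when $|t|<\ell$. It is therefore bounded away from zero for $|u|\le\ell$ and $|t|\le\ell'$.

Define $\Phi(\theta,\tau)(z)=h(\theta(z),z;\theta,\tau)$. The inner integrals are smooth functions of $\theta(z)$, $\theta(z')$, $z$, $z'$ and $\tau$. So $\Phi$ is a smooth map into $C(\mathbb B)$, for $\|\theta\|_\infty<\ell$ and $\tau$ near $0$. It satisfies $\Phi(t,0)=\alpha g(t)$ for constant $t$. Its derivative in $\theta$ at $(t,0)$ has the form
\[
v\mapsto h'_{\chi_t}(t)\,v-C_t\,\bar v,
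\]
where $\bar v$ is the mean of $v$ over $\mathbb B$ and $C_t$ is a number. This operator multiplies functions of mean zero by $h'_{\chi_t}(t)>0$, and it multiplies constants by $\alpha g'(t)$. It is thus invertible for $|t|\le\ell'$.

Apply the implicit function theorem along the compact curve $t(s)$, $|s|\le\frac34$. For small $\tau$ it gives solutions of
\[
\Phi(\theta_{s,\tau},\tau)=\delta(s),\qquad \theta_{s,0}\equiv t(s),
\]
that depend smoothly on $(s,\tau)$. For small $\tau>0$, the function $\theta_{s,\tau}$ takes values in $(-\ell',\ell')$ and has $\partial_s\theta_{s,\tau}>0$. The corresponding pull is strictly increasing in $u$, and it equals $\delta(s)$ on the frontier. These profiles are therefore consumer equilibria, and they form a stable branch. Their demand $\widehat D(s)$ is smooth in $(s,\tau)$ and equals $Q(t(s))$ at $\tau=0$. For small $\tau$ it is within $\varepsilon$ of $(1-s)/2$ in $C^2$.

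\paragraph{Large deviations.}
Start from any point of the branch. By Lemmas \ref{l:adaptive} and \ref{l:sliding}, adaptive demand is a nonincreasing extension of $\widehat D$.

Write $\chi_t$ also for the profile on the cylinder with the flat frontier $\theta\equiv t$. As $\tau\to0$, its pull converges to the pull on the segment, uniformly in $t$ and in the position. By \eqref{e:threshold} and \eqref{e:outside}, for small $\tau$ there is $\bar\delta<\delta(2)$ such that $h_{\chi_t}\le\bar\delta$ wherever $\chi_t=0$, for all $t\in[-\ell',\ell]$. The starting profile lies below $\chi_{-\ell'}$, and $\chi_\ell\equiv0$. So Lemma \ref{l:sliding}(i) shows that adaptive demand is $0$ for $s\ge2$. In the same way, Lemma \ref{l:sliding}(ii) with $t\in[-\ell,\ell']$ shows that it is $1$ for $s\le-2$.

\paragraph{Prices.}
Choose nonnegative costs with $c^a-c^b=\delta(0)$. If $\varphi(0)=0$, take both to be zero. Measure markups in units of $\alpha\gamma\kappa\ell$. A markup difference $s$ then corresponds to the price gap $\delta(s)$. Take the markups given by Claim \ref{c:prices}, together with the profile on the branch at $s=m^a-m^b$. This outcome is a profitable adaptive equilibrium. \qed

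\subsection{Proof of Claim}

All approximations below are uniform as $\varepsilon\to0$. Put $m^a(s)=\widehat D/|\widehat D'|$ and $m^b(s)=(1-\widehat D)/|\widehat D'|$. These functions are close to $1-s$ and $1+s$. The continuous function $s-m^a(s)+m^b(s)$ is close to $3s$, so it has a zero $s^*$ close to $0$. Let $m^a$ and $m^b$ be the values at $s^*$. Both are close to $1$.

If $a$ deviates so that the markups differ by $s$, it earns $(m^b+s)\widehat D(s)$. On $[-\frac34,\frac34]$ this function has second derivative close to $-1$, and its first derivative vanishes at $s^*$. Its maximum on that interval is therefore at $s^*$, with a value close to $\frac12$.

For $s<-\frac34$ the profit is at most $m^b-\frac34$, which is close to $\frac14$. For $\frac34<s<2$ it is at most $(m^b+2)\widehat D(\frac34)$, which is close to $\frac38$. For $s\ge2$ it is zero. So $a$ has no profitable deviation. The argument for $b$ is symmetric. \qed

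\section{Proof of Theorem \ref{t:hotelling}}\label{app:hotelling}

\paragraph{The road.}
The share $q=1-H(\delta)$ of firm $b$ runs over an interval $[q_-,q_+]\subset(0,1)$ as $\delta$ runs over $[\delta_-,\delta_+]$. The inverse function $\delta(q)$ has a continuous positive derivative. For $\alpha>\max\{|\delta_-|,\delta_+\}$ and $I_0>0$, define
\[
\psi(q)=\operatorname{artanh}\frac{\delta(q)}\alpha,\qquad I(q)=I_0+\int_{q_-}^q\sinh\psi .
\]
We require
\begin{equation}\label{e:feasible}
I>0\ \text{ on }[q_-,q_+],\qquad I(q_-)e^{-\psi(q_-)}<q_-,\qquad I(q_+)e^{\psi(q_+)}<1-q_+ .
\end{equation}
As $\alpha\to\infty$, we have $\psi\to0$ and $I\to I_0$ uniformly. So \eqref{e:feasible} holds for all large $\alpha$ if $I_0=\frac12\min\{q_-,1-q_+\}$. Set
\[
t(q)=\psi(q)+\int_{q_-}^q\frac{\cosh\psi}{I},\qquad \rho(t(q))=\frac1{t'(q)},\qquad t_\pm=t(q_\pm).
\]
The derivative $t'$ is continuous and positive. This defines a density on the road $[t_-,t_+]$, with mass $q-q_-$ between $t_-$ and $t(q)$.

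\paragraph{The towns.}
Spread the mass $q_-$ uniformly over an interval of length $\ell$ that ends at $t_-$. Then $L(t_-)=q_-(1-e^{-\ell})/\ell$, which takes every value in $(0,q_-)$ as $\ell$ varies. By \eqref{e:feasible}, we can choose $\ell$ so that $L(t_-)=I(q_-)e^{-\psi(q_-)}$. In the same way, spread the mass $1-q_+$ over an interval that starts at $t_+$, so that $R(t_+)=I(q_+)e^{\psi(q_+)}$. The total mass is $1$, and the mass to the left of $t(q)$ is $q$.

\paragraph{Demand on the road.}
In the variable $q$, equations \eqref{e:ode} read $dL/dq=1-Lt'$ and $dR/dq=Rt'-1$. Since $I'=\sinh\psi$ and $It'=I\psi'+\cosh\psi$,
\begin{align*}
(Ie^{-\psi})'&=e^{-\psi}(\sinh\psi-I\psi')=1-Ie^{-\psi}t',\\
(Ie^{\psi})'&=e^{\psi}(\sinh\psi+I\psi')=Ie^{\psi}t'-1 .
\end{align*}
So $Ie^{-\psi}$ solves the same linear equation as $L$, and the two agree at $q_-$. Likewise $Ie^{\psi}$ solves the same equation as $R$, and the two agree at $q_+$. Hence $L=Ie^{-\psi}$ and $R=Ie^\psi$ on the road, and
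\[
\alpha g(t(q))=\alpha\tanh\psi(q)=\delta(q).
\]
By Appendix \ref{app:line}, the profiles $\chi_{t(q)}$ form a stable branch over $[\delta_-,\delta_+]$, with demand $1-q=H(\delta)$. By Lemma \ref{l:sliding}, this is the adaptive demand on that interval.

\paragraph{Demand beyond the road.}
Let $\rho_0$ be the density of the left town, and let $y$ be the distance from its left end. By \eqref{e:ode}, in this town $L=\rho_0(1-e^{-y})$ and $R=\rho_0+Ce^y$ for some constant $C$. Since $\delta_-<0$, at $t_-$ we have $R<L<\rho_0$, so $C<0$. Thus $R$ decreases and $L$ increases in the town, and $g$ decreases there. It follows that $\alpha g\ge\delta_-$ everywhere to the left of $t_+$. Symmetrically, since $\delta_+>0$, we have $\alpha g\le\delta_+$ everywhere to the right of $t_-$.

Now use \eqref{e:threshold} and Lemma \ref{l:sliding}. For $\delta>\delta_+$, slide the frontier from $t_-$ to the right end of $X$, which gives demand $0$. For $\delta<\delta_-$, slide it from $t_+$ to the left end, which gives demand $1$.

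\paragraph{Prices.}
Let $\mathbf p^*$ be a strict, profitable equilibrium of the Hotelling duopoly, and let $\Pi^a>0$ be the profit of $a$. Both firms sell, so $\delta^*\in(\delta_-,\delta_+)$ once $H(\delta_-)$ and $H(\delta_+)$ are close enough to $1$ and $0$. Take the profile on the branch at $\delta^*$.

A deviation by $a$ to a gap in $[\delta_-,\delta_+]$ earns what it earns in the Hotelling duopoly. A deviation to a larger gap earns zero. A deviation to a smaller gap earns less than $p^{b*}+\delta_--c^a$.

As $H(\delta_-)\to1$, this last bound tends to $p^{b*}+\underline\delta-c^a$, where $\underline\delta\ge-\infty$ is the lower end of the interval of tastes. If the limit is not positive, it is below $\Pi^a$. If it is positive, it is the profit that $a$ earns in the Hotelling duopoly by serving everybody at the price $p^{b*}+\underline\delta\neq p^{a*}$, and strictness again puts it below $\Pi^a$. So $a$ has no profitable deviation when $H(\delta_-)$ is close enough to $1$. The argument for $b$ is symmetric. \qed

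\end{document}
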